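# ON A SHORT PROOF OF THE DUALITY GAP BOUND IN BINARY QUADRATIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun, Liu, Li and Gao proved that the Lagrangian bound for a binary quadratic program can be raised by $\xi\delta^2$ when the matrix of the optimal Lagrangian is singular and nonzero. Here $\xi$ is the smallest positive eigenvalue of that matrix, and $\delta$ is the distance from $\{-1,1\}^n$ to the set of stationary points of the Lagrangian. We give a one-paragraph proof, which takes a single Newton step from an optimal binary point and uses only the spectral theorem for symmetric matrices. The proof applies to every multiplier, optimal or not, whose dual value is finite and whose matrix is nonzero.

**Key words.** Binary quadratic programming; Lagrangian dual; duality gap; Newton step.

**AMS subject classifications.** 90C10, 90C20, 90C46

## 1. Introduction.

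Given a symmetric matrix $Q\in\mathbb R^{n\times n}$ and a vector $c\in\mathbb R^n$, we study the problem

$$(P)\qquad \min_{x\in\{-1,1\}^n} f(x)=x^TQx+2c^Tx .$$

It contains the maximum cut problem and is therefore NP-hard, which makes lower bounds on its value of interest. Attaching a multiplier $\lambda_i$ to each constraint $x_i^2=1$ gives the Lagrangian and the dual function,

$$L(x,\lambda)=f(x)+\sum_{i=1}^n\lambda_i(x_i^2-1),\qquad d(\lambda)=\inf_{x\in\mathbb R^n}L(x,\lambda),$$

and the dual problem

$$(D)\qquad \max_{\lambda\in\mathbb R^n} d(\lambda).$$

We write $v(P)$ and $v(D)$ for the two optimal values. Their difference is the duality gap.

Let $\lambda^*$ solve $(D)$, and suppose that $Q^*=Q+\mathrm{diag}(\lambda^*)$ has rank $n-r$ with $0<r<n$. The main theorem of Sun, Liu, Li and Gao [7, Theorem 1] states that

$$v(P)\ \ge\ v(D)+\xi_{r+1}\delta^2, \tag{1.1}$$

where $\xi_{r+1}$ is the smallest positive eigenvalue of $Q^*$ and $\delta$ is the distance from $\{-1,1\}^n$ to $\{z\mid Q^*z+c=0\}$. For $c=0$, an equivalent bound had been obtained by Malik *et al.* [5], and Ben-Ameur and Neto [2] had given stronger bounds that use the whole spectrum. Zheng *et al.* [9] treated problems with linear equality constraints, and Xia *et al.* [8] refined (1.1) by weighting the distance. The inequality behind (1.1) is also known in convex optimization, as the quadratic growth of a convex quadratic away from its minimizers (see [4, 6]).

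Our contribution is a simpler proof of (1.1). The proofs in [4, 6, 7] first need a minimizer of the quadratic, and then compare the given point with the set of minimizers. We start at the binary point and take one Newton step. This step produces a stationary point and the required inequality together, so no preliminary lemma is needed.

Section 2 fixes the notation. Section 3 proves the bound and compares the proof with the earlier ones, and Section 4 closes with a few remarks.

## 2. Lagrangian dual and notation.

Let $e=(1,\ldots,1)^T$, and let $\|\cdot\|$ be the Euclidean norm. If $s$ is so large that $Q+sI\succeq I$, then

$$L(x,se)\ge\|x\|^2+2c^Tx-ns\ge-\|c\|^2-ns .$$

Hence $d(\lambda^*)=v(D)>-\infty$ for any optimal solution $\lambda^*$ of $(D)$.

This finiteness is the only property of $\lambda^*$ that we use. We therefore fix any $\lambda$ with $d(\lambda)>-\infty$ and put

$$A=Q+\mathrm{diag}(\lambda),\qquad C=\{z\in\mathbb R^n\mid Az+c=0\},$$

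$$\delta=\inf\{\|x-z\|\mid x\in\{-1,1\}^n,\ z\in C\}.$$

Let $U_1,\ldots,U_n$ be an orthonormal basis of eigenvectors of $A$, with eigenvalues $\xi_1\le\cdots\le\xi_n$, and let $r=n-\mathrm{rank}(A)$. We assume neither that $A\succeq0$ nor that $C\ne\emptyset$.

The Lagrangian is $L(y,\lambda)=y^TAy+2c^Ty-e^T\lambda$, and it agrees with $f$ on $\{-1,1\}^n$. Expanding it at a point $x\in\{-1,1\}^n$ gives, for every $h\in\mathbb R^n$,

$$d(\lambda)\ \le\ L(x-h,\lambda)=f(x)-2(Ax+c)^Th+h^TAh. \tag{2.1}$$

## 3. Duality gap and the improved bound.

### 3.1. Proof of the bound.

**THEOREM 1.** *Suppose that $d(\lambda)>-\infty$ and $A\neq0$. Then $\xi_i=0$ for $i\le r$, $\xi_{r+1}>0$, $C\ne\emptyset$, and*

$$v(P)\ \ge\ d(\lambda)+\xi_{r+1}\delta^2. \tag{3.1}$$

*In particular, $\lambda=\lambda^*$ gives (1.1), which strictly improves on $v(D)$ when $\delta>0$.*

*Proof.* Let $x$ solve $(P)$, and write $Ax+c=\sum_i\gamma_iU_i$. Taking $h=tU_i$ in (2.1) shows that $\xi_it^2-2\gamma_it$ is bounded below for $t\in\mathbb R$, so either $\xi_i>0$ or $\xi_i=\gamma_i=0$. Since $\mathrm{rank}(A)=n-r$, the second case occurs exactly for $i\le r$. Hence

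$$h=\sum_{i>r}\frac{\gamma_i}{\xi_i}\,U_i$$

satisfies $Ah=Ax+c$. This means that $x-h\in C$, so $\|h\|\ge\delta$. Substituting $Ax+c=Ah$ in (2.1), we obtain

$$v(P)-d(\lambda)\ \ge\ h^TAh=\sum_{i>r}\xi_i\Big(\frac{\gamma_i}{\xi_i}\Big)^2\ \ge\ \xi_{r+1}\|h\|^2\ \ge\ \xi_{r+1}\delta^2 .\qquad\square$$

The criterion of [7] for a zero duality gap also follows from (2.1).

**COROLLARY 1.** *Under the assumptions of Theorem 1, $v(P)=d(\lambda)$ if and only if $\delta=0$.*

*Proof.* If $\delta>0$, then $v(P)>d(\lambda)$ by (3.1). If $\delta=0$, then the closed set $C$ contains some $x\in\{-1,1\}^n$. Since every $\xi_i$ is nonnegative, (2.1) gives $L(x-h,\lambda)=f(x)+h^TAh\ge f(x)$ for all $h$. Thus $d(\lambda)\ge f(x)\ge v(P)\ge d(\lambda)$. $\square$

**EXAMPLE 1.** Equality can hold in (1.1) with a positive gap. Take $n\ge3$ odd, $Q=ee^T$ and $c=0$, so that $f(x)=(e^Tx)^2$ and $v(P)=1$. Let $e_i$ be the $i$th unit vector. If $d(\lambda)>-\infty$, restricting $L(\cdot,\lambda)$ to the line spanned by $e_i-e_j$ gives $\lambda_i+\lambda_j\ge0$ for all $i\ne j$. Summing these inequalities yields $d(\lambda)\le L(0,\lambda)=-e^T\lambda\le0=d(0)$. Thus $\lambda^*=0$ is optimal and $v(D)=0$. Here $r=n-1$, $\xi_n=n$, $C=\{z\mid e^Tz=0\}$ and $\delta^2=1/n$, so $v(D)+\xi_n\delta^2=1=v(P)$.

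### 3.2. Relations between the proof and earlier proofs.

The proof in [7] expands the Lagrangian at the origin. It quotes from [1] a criterion for solvability of the Lagrangian relaxation and deduces that $c$ is orthogonal to the null space of $Q^*$. It then derives formulas in eigenvector coordinates for $v(D)$, for $f$, for $C$ and for $\delta^2$, and compares them. Expanding at the binary point removes the quoted criterion and all four formulas. The numbers $v(D)$ and $\delta$ are never evaluated: each is an infimum, and we test both at the one point $x-h$.

The closest earlier argument that we know is that of Freund, Grigas and Mazumder [4, Proposition A.1]. They prove quadratic growth, with the smallest nonzero eigenvalue as the constant, for a convex quadratic with nonzero Hessian that is bounded below. Applied to $L(\cdot,\lambda^*)$, once its convexity is checked, their result implies (1.1). Their proof takes the existence of a minimizer as known and then uses the spectral decomposition to construct a suitable one.

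The shortest earlier route that we know is the standard projection argument, a form of which appears in Necoara, Nesterov and Glineur [6, Section 4]. Written out in full for (1.1), it has four steps:

1. Show that $A\succeq0$.
2. Show that $c$ is orthogonal to the null space of $A$, and conclude that $C\neq\emptyset$.
3. Take the point $z\in C$ nearest to $x$, and show that $x-z$ is orthogonal to that null space.
4. Expand the Lagrangian at $z$ and apply the eigenvalue inequality to $x-z$.

Our proof keeps an expansion and the eigenvalue inequality, as in step 4. It replaces steps 1–3 by one observation about the scalar polynomial $\xi_it^2-2\gamma_it$. The point $x-h$ is in fact the projection of $x$ onto $C$ and a minimizer of $L(\cdot,\lambda)$, but neither property has to be proved or used. The saving over the projection argument is smaller than the saving over [7].

The ingredients are classical. Testing along lines is the usual way to decide whether a quadratic is bounded below. The vector $-h$ is the Newton step for $L(\cdot,\lambda)$ at $x$, taken with the pseudoinverse, and $h^TAh$ is half the squared Newton decrement (see [3, Section 9.5.1] for the nonsingular case). We claim only their arrangement into the proof above.

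## 4. Conclusion and discussions.

We have derived the bound of [7], with the same constant and no additional hypothesis, from the expansion (2.1) and one choice of $h$. Optimality of the multiplier plays no part. The bound (3.1) therefore holds at an approximate solution $\lambda$ of $(D)$, provided that $d(\lambda)>-\infty$, $A\ne0$, and $\xi_{r+1}$ and $\delta$ are computed from that same $\lambda$. The computation of $\delta$ is a separate question, treated in [7, Section 4] by enumerating the cells of a hyperplane arrangement, and we have not revisited it.
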